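# On Alternating Markov Projections: Agreement or Arbitrary Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Models are increasingly fitted to data produced by other models. For a causal model with a prescribed graph, the best fit is the Markov projection, and the remaining misfit is the structural term of the Interventional Kullback-Leibler divergence of Wildberger et al. (2023). We ask whether two causal models with different graphs, refitted to each other in turn, come to agree.

For two DAGs with the same single missing edge, we give a complete answer on finite alphabets. If the sets separating the endpoints of that edge are nested, the iteration converges from every strictly positive distribution. Otherwise it can imitate any continuous self-map of a cube, with arbitrarily small error per step and for all time, while consecutive fits remain almost mutually singular. The second alternative follows from a graphical criterion that applies to arbitrary DAGs. It never occurs on three variables, and for one pair of graphs on four variables it occurs on an open set of distributions.

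## 1 Introduction

Causal graphs are rarely identifiable from the available data, so different modellers often work with different graphs. Wildberger et al. (2023) compare such models by the Interventional Kullback-Leibler (IKL) divergence. Their definition rests on the *Markov projection* $\pi_G(P)$, the distribution closest to $P$ among those that factorize over a DAG $G$. The residual $D_{\mathrm{KL}}(P\|\pi_G(P))$ is the part of the discrepancy that no choice of mechanisms on $G$ can remove.

Here we ask what happens when the projection is repeated. A modeller with graph $G$ fits a distribution. A second modeller with graph $H$ fits the first model, the first refits to the second, and so on. **Do they end up with the same distribution?** Agreement is always possible, since every product distribution factorizes over both graphs. Every fit is exact and uses unlimited data.

Classical theorems on alternating projections suggest a positive answer, but they concern convex sets or log-linear families. A model with a v-structure is in general neither. We find that exchanging the roles of a confounder and a collider is enough to produce arbitrary dynamics.

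Section 2 fixes the setting. Section 3 reviews earlier work and presents the results, first on agreement and then on its failure. Section 4 discusses consequences and limitations. Our contributions are:

- We prove convergence for graphs with nested separating sets, and for every pair of DAGs on three variables.
- We show that a fixed pair of DAGs on four variables imitates every continuous dynamical system on a cube, on an open set of strictly positive distributions.
- We give a graphical criterion under which an arbitrary pair of DAGs can imitate every such system. For two orientations of a complete graph minus one edge, this yields a dichotomy between convergence and arbitrary dynamics.

## 2 Problem Setting and Preliminaries

### 2.1 Causal Terminology

The variables $X_1,\dots,X_d$ take values in finite alphabets. We write $\mathbf{PA}_i^G$ for the parents of $X_i$ in a DAG $G$, and identify variables with their indices.

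**Definition 1 (Markov projection).** For a strictly positive distribution $P$, let
$$\pi_G(P)=\prod_{i=1}^d P(X_i\mid \mathbf{PA}_i^G).$$

This distribution is strictly positive. By the decomposition of the KL divergence in Wildberger et al. (2023), it is the unique minimizer of $D_{\mathrm{KL}}(P\|Q)$ over all $Q$ that are Markovian with respect to $G$. Equivalently, it minimizes their IKL divergence when the only environment is the observational one.

Markov equivalent DAGs therefore have the same projection. Two DAGs are Markov equivalent exactly when they share their skeleton and v-structures (Verma and Pearl, 1990).

**Definition 2 (Characteristic imset; Studený et al., 2010).** For a nonempty set $U$ of vertices, let $c_G(U)=1$ if some $i\in U$ satisfies $U\setminus\{i\}\subseteq\mathbf{PA}_i^G$, and let $c_G(U)=0$ otherwise.

By acyclicity there is at most one such $i$.

### 2.2 Mutual refitting

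Given DAGs $G,H$ on the same variables and a strictly positive $P_0$, the *orbit* of $P_0$ is
$$P_{t+1}=\begin{cases}\pi_G(P_t),&t\text{ even},\\ \pi_H(P_t),&t\text{ odd}.\end{cases}$$

**Definition 3 (Reconcilable graphs).** The pair $(G,H)$ is *reconcilable* if every orbit converges, for all finite alphabets.

The limit is then Markovian with respect to both graphs, because both models are closed sets. The next definition describes the opposite extreme. Norms on $[0,1]^m$ are maximum norms.

**Definition 4 (Universal graphs).** The pair $(G,H)$ is *universal* if the following holds for every $m$, every continuous $f:[0,1]^m\to[0,1]^m$ and every $\delta\in(0,1)$. There are finite alphabets, an even integer $T$, a statistic $h(\mathbf X)\in[0,1]^m$, and a continuous family $(P^x)_{x\in[0,1]^m}$ of strictly positive distributions with $\|\mathbb E_{P^x}h-x\|\le\delta$, such that the orbit of every $P^x$ satisfies

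1. $\|\mathbb E_{P_{(n+1)T}}h-f(\mathbb E_{P_{nT}}h)\|\le\delta$ for all $n\ge0$;
2. $D_{\mathrm{TV}}(P_t,P_{t+1})\ge1-\delta$ for all $t\ge1$.

The graphs are fixed before $f$ is chosen, so $f$ is encoded entirely in the initial distribution. By the Bretagnolle–Huber inequality $D_{\mathrm{TV}}^2\le1-e^{-D_{\mathrm{KL}}}$, condition 2 keeps the residual of every refit at or above $\log\frac1{2\delta}$.

## 3 Alternating Markov projections

We first identify reconcilable pairs. We then construct one universal pair and transfer its behaviour to other graphs. Complete proofs are in Appendix A.

### 3.1 Related Work

Csiszár (1975) proved convergence of cyclic I-projections onto linear families on a finite set. Csiszár and Tusnády (1984) studied alternating minimization of one divergence in its two arguments. Our iteration always minimizes in the second argument, so in general its two steps share no objective.

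The closest convergence results are those of Rudas (1998) and Nyman et al. (2014). They fit graphical and context-specific log-linear models by cyclically imposing independence constraints. Those constraints are log-linear and obey a Pythagorean identity, which v-structures break. Peng and Ding (2005) alternate a Markov projection with marginal constraints, and argue for convergence by viewing it as an I-projection with a changing target. Their procedure uses one graph and is not covered here, but Theorem 9 shows that this argument cannot extend to two.

Spiegler (2017) and Eliaz et al. (2019) study the distortions caused by a single Markov projection. A single projection onto a marginal independence is the reweighing step of Kamiran and Calders (2012). Stability of retraining on synthetic data is studied by Bertrand et al. (2024) and, for networks of models, by Wei et al. (2026).

Universality theorems of a similar spirit hold for competing species (Smale, 1976) and for learning in games (Andrade et al., 2021). We know of none for Markov projections.

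### 3.2 Graphs that reach agreement

We begin with graphs that disagree about edges but not about their direction.

**Lemma 5.** *If $G$ and $H$ have a common topological order, they are reconcilable.*

Next consider graphs that share a skeleton but not its orientation. Split the variables into $A_1,\dots,A_n$, with $n\ge2$, and a remaining set $W$. For $S\subseteq W$, list $S$ first, then the $A_i$, then $W\setminus S$. Let $G_S$ contain every forward edge except those between two of the $A_i$. Then
$$\pi_{G_S}(P)=P\cdot\frac{\prod_iP(A_i\mid S)}{P(A_1,\dots,A_n\mid S)}.\tag{1}$$
For $n=2$, every DAG whose only non-adjacent pair is $\{A_1,A_2\}$ is Markov equivalent to some $G_S$: take $W\setminus S$ to be the common children of $A_1$ and $A_2$.

**Theorem 6 (Nested separating sets).** *If $S\subseteq S'$, then $G_S$ and $G_{S'}$ are reconcilable.*

*Proof (sketch).* Two consecutive projections form an EM step for a latent class model whose target is a product distribution. The Łojasiewicz inequality gives convergence of the iterates, even to the boundary of the simplex. At any limit that misses the target, some probability would keep growing geometrically, which is impossible. ∎

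For example, a naive Bayes graph and its reversal are reconcilable. One further case settles three variables.

**Corollary 7.** *Any two DAGs on at most three variables are reconcilable.*

### 3.3 Universality for one pair of graphs

Let $G_\circ$ be the complete DAG with order $(1,2,3,4)$ minus the edge $1\to2$. Let $H_\circ$ be the complete DAG with order $(3,4,1,2)$ minus the edge $3\to4$. Then
$$\pi_{G_\circ}(P)=P\cdot\frac{P(X_1)P(X_2)}{P(X_1,X_2)},\qquad \pi_{H_\circ}(P)=P\cdot\frac{P(X_3)P(X_4)}{P(X_3,X_4)}.\tag{2}$$
These formulas allow zeros in $P$ as long as the denominators are positive. That case shows how a projection can compute.

**Example 8 (A program stored in the support).** Let $X_i=(z_i,\xi_i)\in Z\times\mathbb Z_N$ consist of a *datum* and a *seed*. Let $\kappa$ be a positive kernel from $Z^2$ to $Z^2$ whose entries are multiples of $1/N$. Choose $F$ such that $F(z,z',s)$ has law $\kappa(\cdot\mid z,z')$ for uniform $s\in\mathbb Z_N$. Give the data any positive law and, given the data, let the seeds be uniform subject to
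$$F(z_1,z_2,\xi_1-\xi_2)=(z_3,z_4),\qquad F(z_3,z_4,\xi_3-\xi_4)=(z_1,z_2).$$
Each seed alone is uniform given the data, so making $X_1$ and $X_2$ independent makes $\xi_1-\xi_2$ uniform. The result is a distribution of the same form, with data law $P(z_1)P(z_2)\kappa(z_3,z_4\mid z_1,z_2)$. Every projection thus applies $\kappa$ once more.

Replacing the zeros by small numbers does not give an infinite-time statement. The factors in (2) accumulate, and can eventually make those entries large. The next theorem overcomes this.

**Theorem 9 (Robust universality).** *The pair $(G_\circ,H_\circ)$ is universal. Moreover, the family $(P^x)$ can be chosen inside an open set of strictly positive distributions all of whose orbits satisfy conditions 1 and 2 of Definition 4.*

*Proof (sketch).* The projections (2) rescale the rows and columns of a fixed matrix. We add a clock to Example 8, so that each row carries substantial mass during only a small part of a period. At other times both of its letters are rare, and independence makes the row much rarer still. We use this slack to reset its scaling factor before the row is needed again. The ratios between scaling factors then stay bounded, so sufficiently small perturbations of the matrix remain negligible forever. ∎

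### 3.4 Universality in the general case

The four variables above need not be vertices. Each can be spread over a set of vertices, and these sets may overlap.

**Definition 10 (Crossing graphs).** Two DAGs $G,H$ *cross* if there are nonempty vertex sets $U_1,\dots,U_4$ such that, for every nonempty $J\subseteq\{1,2,3,4\}$ and $U_J=\bigcup_{k\in J}U_k$,
$$c_G(U_J)=0\iff J=\{1,2\},\qquad c_H(U_J)=0\iff J=\{3,4\}.$$

**Theorem 11.** *Any two DAGs that cross are universal.*

*Proof (sketch).* Split the $k$-th variable of Theorem 9 into additive secret shares held by the vertices of $U_k$. A mechanism sees this variable only if it sees all its shares. Möbius inversion then shows that $\pi_G$ and $\pi_H$ act on the shared variables exactly as in (2). ∎

For the graphs of Section 3.2, this criterion is exact.

**Theorem 12 (Dichotomy).** *The graphs $G_S$ and $G_{S'}$ are reconcilable if one of $S,S'$ contains the other. Otherwise they are universal.*

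*Proof.* The first statement is Theorem 6. For the second, note that $c_{G_S}(U)=0$ exactly when $U\subseteq S\cup\{A_1,\dots,A_n\}$ and $U$ contains at least two of the $A_i$. Pick $C\in S\setminus S'$ and $C'\in S'\setminus S$. The sets
$$U_1=\{A_1,C\},\quad U_2=\{A_2,C\},\quad U_3=\{A_1,C'\},\quad U_4=\{A_2,C'\}$$
satisfy Definition 10, so Theorem 11 applies. ∎

**Example 13 (Confounder or collider).** Two modellers of $A_1,A_2,C,C'$ agree that $\{A_1,A_2\}$ is the only non-adjacent pair. The first treats $C$ as a common cause and $C'$ as a common effect. If the second treats both as common causes, or both as common effects, they always reach agreement. If the second exchanges the roles of $C$ and $C'$, the pair is universal.

**Corollary 14.**

1. *For every universal pair there are alphabets, a real statistic $h$ and an integer $T$ with the following property. For every infinite binary sequence $(s_n)$, some orbit has $\mathbb E_{P_{nT}}h\le0.4$ whenever $s_n=0$ and $\mathbb E_{P_{nT}}h\ge0.6$ whenever $s_n=1$.*
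2. *Draw $G$ and $H$ independently, each from a uniformly random order of $d$ vertices with forward edges included independently with a fixed probability in $(0,1)$. Then $(G,H)$ is universal with probability $1-e^{-\Omega(d)}$.*

## 4 Discussion

Whether mutual refitting settles depends on the orientations of the two graphs, even when their skeletons coincide. We close with what this implies and what it leaves open.

**Refitting as a route to consensus.** Each step of the iteration is a global maximum likelihood fit, so its failure is due to neither sampling nor optimization error. Theorem 9 also rules out a genericity assumption as a remedy. Its open set has positive Lebesgue measure and contains distributions with no conditional independences at all. The negative results extend to Lebesgue densities by replacing each letter with a unit interval.

**Scope of the results.** We have not classified all pairs of DAGs, and we do not claim that crossing is necessary for universality in general. Openness is proved only for $(G_\circ,H_\circ)$, because the distributions in Theorem 11 are strictly positive but have a special form. The alphabets depend on $f$ and $\delta$ and are very large. The behaviour of a few binary variables remains open.

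**Interventional environments.** Our modellers exchange observational distributions. They could instead exchange predictions for several environments and minimize the full IKL divergence. It would be interesting to know which intervention targets force agreement.

## Appendix A. Full proofs

Shifting an orbit by one step shows that reconcilability is symmetric in $G$ and $H$.

### A.1 Proof of Lemma 5

Let the common order be $1,\dots,d$. Fix $i$ and $x_i$, and put $k_t(x_{<i})=P_t(x_i\mid x_{<i})$. Then $k_{t+1}$ is the conditional expectation of $k_t$ under $P_t$, given the parents of $i$ in the graph used at step $t$. Hence $\min k_t$ never decreases. This holds for every $i$ and $x_i$, so all entries of all $P_t$ are at least some $\lambda>0$.

For $t\ge1$, the function $k_t$ depends only on the parents of $i$ in one graph, and step $t$ conditions on its parents in the other. Fix the values of the common parents. On this slice, every value of $k_{t+1}$ is an average of all values of $k_t$, each with weight at least $\lambda$. The intervals $[\min k_t,\max k_t]$ on the slice are therefore nested and shrink by a factor $1-\lambda$. Every conditional converges, and so does $P_t$. ∎

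### A.2 Proof of Theorem 6

By (1), both projections preserve $P(S)$ and act separately on the conditional distributions given $S$. Both also preserve the conditional distribution of $W\setminus S'$ given the other variables, and their reweighting factors do not depend on it. So we may take $S=\emptyset$ and treat $W=S'$ as one variable $C$.

Write $a=(a_1,\dots,a_n)$. The marginals $q_i=P_t(A_i)$ do not depend on $t$. Put $q=\prod_iq_i$. For $k\ge1$, let
$$Q_k=P_{2k},\qquad w_k(a)=\frac{q(a)}{Q_k(a)},\qquad R_k=P_{2k+1}=w_kQ_k.$$
Then $Q_k(a,c)=Q_k(c)\prod_iQ_k(a_i\mid c)$.

**Descent.** Let $F_k=D_{\mathrm{KL}}(q\|Q_k(A))=D_{\mathrm{KL}}(R_k\|Q_k)$ and $\Delta_k^2=D_{\mathrm{KL}}(Q_{k+1}\|Q_k)$. The distributions $R_k$ and $Q_{k+1}$ have the same $(A_i,C)$-marginals, and $\log(Q_{k+1}/Q_k)$ is a sum of functions of these pairs. Together with data processing, this gives
$$F_k=D_{\mathrm{KL}}(R_k\|Q_{k+1})+\Delta_k^2\ge F_{k+1}+\Delta_k^2.\tag{3}$$
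Thus $F_k$ decreases to some $F_\infty$, and $Q_k(a)$ is bounded away from zero. In particular, for some constant $B$,
$$\frac{Q_{k+1}(a_i,c)}{Q_k(a_i,c)}=\sum_{a_{-i}}Q_k(a_{-i}\mid c)\,w_k(a)\le B.\tag{4}$$

**Convergence of $Q_k$.** We follow the scheme of Absil et al. (2005) in square-root coordinates. For $\vartheta=(x_c,y_{i,a_i,c})$, define
$$\mu_\vartheta(a)=\sum_cx_c^2\prod_iy_{i,a_i,c}^2,\qquad F(\vartheta)=\sum_a\Big[q(a)\log\frac{q(a)}{\mu_\vartheta(a)}-q(a)+\mu_\vartheta(a)\Big].$$
Let $\vartheta_k$ have coordinates $\sqrt{Q_k(c)}$ and $\sqrt{Q_k(a_i\mid c)}$. Then $F(\vartheta_k)=F_k$, and at $\vartheta_k$,
$$\frac{\partial F}{\partial x_c}=2\,\frac{Q_k(c)-Q_{k+1}(c)}{\sqrt{Q_k(c)}},\qquad \frac{\partial F}{\partial y_{i,a_i,c}}=2\,\frac{Q_k(a_i,c)-Q_{k+1}(a_i,c)}{\sqrt{Q_k(a_i\mid c)}}.$$
We have $Q_k(a_i\mid c)\ge Q_k(a_i,c)$, and $(r-1)^2=O(r\log r-r+1)$ on $[0,B]$. So (4) and data processing give $\|\nabla F(\vartheta_k)\|=O(\Delta_k)$.

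The gradient inequality of Łojasiewicz (1965) states that if $F$ is real analytic near $\vartheta^*$, then $|F(\vartheta)-F(\vartheta^*)|^\tau=O(\|\nabla F(\vartheta)\|)$ near $\vartheta^*$, for some $\tau\in(0,1)$. The limit points of $(\vartheta_k)$ form a compact set on which $F=F_\infty$ and near which $F$ is analytic. A finite cover yields one $\tau$ with $(F_k-F_\infty)^\tau=O(\Delta_k)$ for large $k$.

If $F_k=F_\infty$, then $\Delta_k=0$. Otherwise (3) and concavity give
$$\Delta_k=O\Big(\frac{F_k-F_{k+1}}{(F_k-F_\infty)^\tau}\Big)=O\big((F_k-F_\infty)^{1-\tau}-(F_{k+1}-F_\infty)^{1-\tau}\big).$$
Hence $\sum_k\Delta_k<\infty$. By Pinsker's inequality, $Q_k$ converges to some $Q$, and $Q(a)>0$ for all $a$.

**The limit matches the target.** If $Q(c)>0$, the ratio (4) converges. Its limit is at most $1$, since $Q_k(a_i,c)$ is positive and bounded. Averaging these limits with weights $q_i(a_i)Q(c)$ gives
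$$\sum_{a_{-i}}q(a_{-i})\sum_{a_i}\frac{q_i(a_i)^2}{Q(a_i\mid a_{-i})}\le1.$$
By Cauchy–Schwarz, each inner sum is at least $1$, with equality only if $Q(\cdot\mid a_{-i})=q_i$. This holds for all $i$, so $Q(A)=q$. Therefore $w_k\to1$, and $R_k\to Q$ as well. ∎

### A.3 Proof of Corollary 7

Adding constant variables, we may assume $d=3$. If one graph is complete, or the two are Markov equivalent, the orbit is eventually constant.

If one graph has an isolated vertex $A$, the orbit reaches a distribution $P(A)P(B,C)$. Every Markov projection either fixes it or replaces it by $P(A)P(B)P(C)$, so again the orbit is eventually constant.

In the remaining cases each graph is a collider or is Markov equivalent to a chain. A chain and a collider with the same middle vertex are covered by Theorem 6. A chain can be oriented, within its equivalence class, along any order in which its middle vertex is not last. So Lemma 5 covers a chain paired with a chain or collider that has a different middle vertex.

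This leaves two colliders, imposing $A\perp B$ and $A\perp C$. Both projections preserve $\omega=P(A)$, so the iteration is a form of conditional iterative proportional fitting (cf. Cramer, 2000). We give the short argument. Let $R$ satisfy both independences and $R(A)=\omega$. For even $t$ we have $P_{t+1}/P_t=\omega(a)/P_t(a\mid b)$, and hence
$$D_{\mathrm{KL}}(R\|P_t)-D_{\mathrm{KL}}(R\|P_{t+1})=\sum_bR(b)\,D_{\mathrm{KL}}(\omega\|P_t(A\mid b))\ge0.$$
The same holds for odd $t$ with $C$ in place of $B$.

Taking $R=\omega\otimes\text{uniform}$ shows that $P_t$ is bounded away from zero and that $P_{t+1}/P_t\to1$. Any limit point $R^*$ therefore satisfies both independences. Then $D_{\mathrm{KL}}(R^*\|P_t)$ is nonincreasing and tends to zero along a subsequence, so $P_t\to R^*$. ∎

### A.4 Proof of Theorem 9

#### Step 1: Approximating $f$ by kernels

For a kernel $\kappa(z''\mid z,z')$ on a finite set $Z\subset[0,1]^m$, let $\kappa[r]$ be the output law when the inputs are independent draws from $r$. We choose an even $T\ge400$, a grid $Z$ containing the vertices of the cube, a number $0<\gamma\le\delta/(2|Z|)$, and kernels $\kappa_1,\dots,\kappa_{T-1}$ with all entries at least $\gamma$, such that
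$$\big\|\operatorname{mean}\big(\kappa_{T-1}[\cdots\kappa_1[r]\cdots]\big)-f(\operatorname{mean}r)\big\|\le\delta/2\quad\text{for every law }r\text{ on }Z.\tag{5}$$

This is Bernstein's approximation argument. Let the first $T-2$ kernels output the midpoint of their inputs, and let the last apply $f$ to its first input. The result is $f$ of an average of $2^{T-2}$ independent draws from $r$. By Chebyshev's inequality and uniform continuity, the error is at most $\delta/6$ for large $T$, uniformly in $r$.

Rounding every output to a sufficiently fine grid adds at most $\delta/6$. Replacing each kernel $\kappa$ by $(1-\gamma|Z|)\kappa+\gamma$ adds at most $2^T\gamma|Z|$, which is below $\delta/6$ for small $\gamma$.

Let $\kappa_0$ be the kernel that outputs its first input. Kernel indices are read modulo $T$.

Now let $1/\epsilon$ be a large odd integer and $N=\epsilon^{-6}$. **Constants in $O(\cdot)$ and $\asymp$ depend only on $T$, $Z$, $\gamma$ and the kernels.** They do not depend on $\epsilon$, on time, or on the initial distribution.

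#### Step 2: The matrix

Each of the four variables takes values in the set of *letters*
$$(j,z,\xi)\in(\mathbb Z_T\cup\{\bot\})\times Z\times\mathbb Z_N,$$
whose components are the *phase*, *datum* and *seed*. A *cell* is an ordered pair of letters. A distribution is a matrix whose rows are the cells $(X_1,X_2)$ and whose columns are the cells $(X_3,X_4)$. For a vector $u$ and a set $B$ of cells, write $u(B)=\sum_{a\in B}u(a)$.

At time $t$, phase $j$ will have probability of order $\epsilon^{p_t(j)}$. Reading times modulo $T$, we set
$$p_t(t)=0,\qquad p_t(t+2)=p_t(\bot)=2,\qquad p_t(t+4)=4,\qquad p_t(j)=5\text{ otherwise}.$$

A *rule* $g$ has two input phases, two output phases, an exponent $\nu_g$ and a kernel $\kappa_g$. With $i,j,k\in\mathbb Z_T$, the rules are as follows. Alternatives in one row are separate rules.

| Type | Input | Output | $\nu_g$ | $\kappa_g$ |
|---|---|---|---|---|
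| R1 | $(j,j)$ | $(j+1,j+1)$ | $0$ | $\kappa_j$ |
| R2 | $(j,j)$ | $(i,j+1)$ or $(j+1,i)$, with $i\ne j+1$ | $p_{j+1}(i)$ | uniform |
| R3 | $(j,k)$, with $j\ne k$ | $(\bot,\bot)$ | $0$ | uniform |
| R4 | $(j,\bot)$ or $(\bot,j)$ | $(j+1,j+1)$ | $0$ | uniform |

Type R1 performs the computation, and R2 maintains the rare phases. Types R3 and R4 correct clock errors through an undecided state, an idea from the majority protocol of Angluin et al. (2008).

Give the rules distinct numbers $s_g\in\mathbb Z_N$. A cell $((j,z,\xi),(k,z',\xi'))$ is *reserved* if $j=k=\bot$ or if $\xi-\xi'$ is one of the $s_g$. All other cells are *working* cells.

For each $(j,z,k,z')$ with $(j,k)\ne(\bot,\bot)$, distribute the differences other than the $s_g$ among the pairs $(g,z'')$ for which $g$ has input $(j,k)$. The pair $(g,z'')$ is to receive
$$(1+O(\epsilon))\,N\epsilon^{\nu_g}\kappa_g(z''\mid z,z')\tag{6}$$
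differences. This is possible because the nominal sizes sum to $(1+O(\epsilon^2))N$, and each nonzero one is at least a constant times $1/\epsilon$.

A working cell whose difference is assigned to $(g,z'')$ belongs to the *class* $(g,z'',\xi+\xi')$. Since $N$ is odd, sum and difference determine both seeds. Thus each class of rule $g$ has $\asymp N\epsilon^{\nu_g}$ cells. Each letter occurs in $O(N\epsilon^{\nu_g})$ working cells of rule $g$.

The *outlets* of a class $w=(g,z,\xi)$ are the following reserved cells of the form $((l,z,\xi),(l',z,\xi-s_g))$:

- its *target*, for which $(l,l')$ is the output of $g$;
- its *drains*, for which $l=l'\in\mathbb Z_T$ has cyclic distance greater than $3$ from every input phase of $g$ other than $\bot$.

Let $Y_w$ be the set of outlets of $w$. These sets are disjoint, and each letter occurs in $O(1)$ outlets.

Define a symmetric matrix $K$ on cells. Put $K(a,b)=1$ if $a$ and $b$ are both reserved, or if one lies in a class $w$ and the other in $Y_w$. All other entries are zero. Every row contains a $1$.

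#### Step 3: The initial distributions

For $x\in[0,1]^m$, take the product law on the vertices of the cube with mean $x$. Mix it with the uniform law on $Z$, giving the latter weight $\gamma|Z|$, and call the result $r^x$.

For $t\in\{-1,0\}$, let $\alpha^x_t$ give mass $\epsilon^{p_t(j)}/(N|Z|)$ to each letter of phase $j\ne t$. It distributes the remaining mass over the letters $(t,z,\xi)$ in proportion to $r^x(z)$. With entrywise division, put
$$u_{-2}=\mathbf 1,\qquad u_{-1}=\frac{\alpha^x_{-1}\otimes\alpha^x_{-1}}{Ku_{-2}},\qquad v=\frac{\alpha^x_0\otimes\alpha^x_0}{Ku_{-1}}.$$

For an $\eta>0$ chosen below, let $\mathcal U$ consist of all strictly positive distributions
$$P_0(a,b)=v(a)\tilde K(a,b)u_{-1}(b),\qquad x\in[0,1]^m,\quad\max_{a,b}|\tilde K(a,b)-K(a,b)|<\eta.$$
This set is open in the simplex. The matrix $v(a)K(a,b)u_{-1}(b)$ is a distribution that depends continuously on $x$. Mixing it with a sufficiently small fixed amount of the uniform distribution gives a continuous family $P^x\in\mathcal U$.

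Fix any $P_0\in\mathcal U$. For $t\ge0$, let $\alpha_t,\beta_t$ be the marginals under $P_t$ of the two variables that step $t$ makes independent. Put $\alpha_{-1}=\beta_{-1}=\alpha^x_{-1}$, and let $\Phi_t=\alpha_t\otimes\beta_t$.

Let $K_t=\tilde K$ for even $t$ and $K_t=\tilde K^\top$ for odd $t$. By (2), if the pair just made independent indexes the rows, then
$$P_{t+1}(a,b)=u_t(a)K_t(a,b)u_{t-1}(b),\qquad u_t=\frac{\Phi_t}{K_tu_{t-1}}\qquad(t\ge0).\tag{7}$$

#### Step 4: The induction hypothesis

Call time $t$ *regular* if there are a law $r_t\ge\gamma/2$ on $Z$ and a number $\sigma_t\le\sqrt\epsilon$ such that both $\mu=\alpha_t$ and $\mu=\beta_t$ satisfy
$$\Big|\frac{N\mu(t,z,\xi)}{r_t(z)}-1\Big|\le\sigma_t,\qquad \frac{N|Z|\,\mu(j,z,\xi)}{\epsilon^{p_t(j)}}\in\begin{cases}[\tfrac12,2],&j\in\mathbb Z_T\setminus\{t\},\\ [\tfrac12,5],&j=\bot.\end{cases}$$
At a regular time, a class $w$ whose rule $g$ has input $(j,k)$ satisfies
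$$\Phi_t(w)\asymp\epsilon^{e_t(g)}/N,\qquad e_t(g):=p_t(j)+p_t(k)+\nu_g.\tag{8}$$

Call a positive vector *balanced* if its largest entry is at most $D$ times its smallest. Step 5 specifies $D$ as a function of $\epsilon$, without reference to $\eta$. We then take $\eta=\epsilon/(D\cdot\#\text{cells})$. For balanced $u$ this ensures, entrywise,
$$|K_tu-Ku|\le\epsilon\,Ku.\tag{9}$$

We take $D$ large enough that $u_{-1}$ is balanced for every $x$. Then times $-1$ and $0$ are regular, with $r_{-1}=r_0=r^x$.

Now let $t\ge0$. Assume that times $-1,\dots,t$ are regular and that $u_{-2},\dots,u_{t-1}$ are balanced. We show that $u_t$ is balanced and that time $t+1$ is regular. By (7), (9) and the definition of $u_{-1}$,
$$u_s\cdot Ku_{s-1}=(1+O(\epsilon))\,\Phi_s\qquad(-1\le s\le t).\tag{10}$$

#### Step 5: The scaling factors stay balanced

Let $\Sigma_s$ be the sum of $u_s$ over the reserved cells, and let $\theta_s(w)=u_s(w)/\Sigma_s$. By the definition of $K$,
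$$(Ku_s)(a)=\begin{cases}u_s(Y_w),&a\in w,\\ \Sigma_s(1+\theta_s(w)),&a\in Y_w,\\ \Sigma_s,&a\text{ reserved and not an outlet}.\end{cases}\tag{11}$$

Under $\Phi_s$, the cells with phases $(\bot,\bot)$ have mass $\asymp\epsilon^4$. The cells with a difference $s_g$, which include all outlets, have mass $O(1/N)=O(\epsilon^6)$. So (10) and (11), applied to the reserved cells, give $\Sigma_s\Sigma_{s-1}\asymp\epsilon^4$ for $-1\le s\le t$. Consequently,
$$\Sigma_s\asymp\Sigma_{s-2}\qquad(0\le s\le t).\tag{12}$$
Apply (10) and (11) to $w$ at time $s$ and to $Y_w$ at time $s-1$. With (12), this gives
$$\theta_s(w)\asymp\frac{\Phi_s(w)}{\Phi_{s-1}(Y_w)}\,\big(1+\theta_{s-2}(w)\big)\qquad(0\le s\le t).\tag{13}$$

The fraction in (13) is always $O(\epsilon^{-16})$. Indeed, its numerator is $O(1/N)$, and every cell has mass at least a constant times $\epsilon^{10}/N^2$.

Call $s$ *idle* for $w$ if its cyclic distance from every input phase other than $\bot$ exceeds $4$. Then $e_s(g)\ge7$. Moreover, $w$ has a drain of phase $s-1$, whose $\Phi_{s-1}$-mass is $\asymp N^{-2}=\epsilon^6/N$. At idle times the fraction is therefore $O(\epsilon)$.

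Thus $\theta_s(w)\le\lambda_s(1+\theta_{s-2}(w))$ for a $T$-periodic sequence $\lambda_s$ that is $O(\epsilon)$ at idle times and $O(\epsilon^{-16})$ otherwise. Among $T/2$ consecutive times of one parity, at most $10$ are not idle. The product of the $\lambda_s$ over these times is
$$O(\epsilon^{T/2-10-160})=O(\epsilon^{30}),$$
which is at most $1/2$ for small $\epsilon$. The initial values $\theta_{-2},\theta_{-1}$ are bounded uniformly in $x$. Hence $\theta_s(w)\le D_1$ for all $s\le t$, where $D_1$ depends on $\epsilon$ but not on $t$, $D$ or $P_0$.

It follows that $u_t(a)/\Sigma_t\le1+D_1$ for every cell $a$. Also $Ku_{t-1}\le(1+D_1)\Sigma_{t-1}$ by (11). So (10) and $\Sigma_t\Sigma_{t-1}\asymp\epsilon^4$ bound $u_t(a)/\Sigma_t$ below by a constant times $\epsilon^6N^{-2}/(1+D_1)$. These two bounds determine $D$ and show that $u_t$ is balanced.

#### Step 6: Where the mass goes

By (9), the column sums of $P_{t+1}$ agree, up to factors $1+O(\epsilon)$, with those of the matrix $u_t(a)K(a,b)u_{t-1}(b)$. We compute how much mass this matrix gives to each column letter.

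*Working rows.* The rows of a class $w$ have total mass $(1+O(\epsilon))\Phi_t(w)$. They divide it among the outlets $b\in Y_w$ in proportion to $u_{t-1}(b)$. By (10) and (11), this is proportional to $\Phi_{t-1}(b)$ up to bounded factors.

If $e_t(g)\ge6$, the whole class has mass $O(\epsilon^6/N)$. The table lists all other cases. Here $e'$ is the sum of $p_{t-1}$ over the two output phases, so the target has $\Phi_{t-1}$-mass $\asymp\epsilon^{e'}/N^2$.

| Rule | $e_t(g)$ | $e'$ |
|---|---|---|
| R1 with $j=t$ | $0$ | $4$ |
| R2 with $j=t$, $i=t+3$ | $2$ | $6$ |
| R2 with $j=t$, $i\ne t+3$ | $4$ or $5$ | $\le7$ |
| R3 with one input phase equal to $t$ | $2$, $4$ or $5$ | $4$ |
| R4 with $j=t$ | $2$ | $4$ |
| R1 or R4 with $j=t+2$ | $4$ | $8$ |

In each case $e'\le e_t(g)+4$, and one input phase is $t$ or $t+2$. No drain then has phase $t-1$, $t+1$ or $t+3$, so every drain has $\Phi_{t-1}$-mass $\asymp\epsilon^{10}/N^2$. The drains therefore receive
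$$O(\epsilon^{e_t(g)+10-e'}/N)=O(\epsilon^6/N).$$
Thus every class sends all but $O(\epsilon^6/N)$ of its mass to its target.

*Reserved rows, reserved columns.* A reserved column $b$ receives $\Sigma_tu_{t-1}(b)$ from the reserved rows. By (10)–(12), this is $O(\Phi_{t-1}(b))$. Summing over the reserved cells that contain a given letter gives $O(N^{-2})=O(\epsilon^6/N)$, plus $O(\epsilon^4/N)$ if the letter has phase $\bot$.

*Reserved rows, working columns.* The columns in a class $w$ receive mass only from the rows $Y_w$, whose total mass is $O(N^{-2})$. They receive it in proportion to $u_{t-1}$, which is constant on $w$ up to bounded factors. Each such column thus receives $O(N^{-2}/(N\epsilon^{\nu_g}))$. By the counts in Step 2, each letter receives $O(N^{-2})=O(\epsilon^6/N)$ in total.

Adding the three contributions gives
$$\alpha_{t+1}(l,z,\xi)=(1+O(\epsilon))\sum_{g\text{ with first output }l}\Phi_t(g,z,\xi)+O\big(\epsilon^{p_{t+1}(l)+1}/N\big).\tag{14}$$
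The same formula holds for $\beta_{t+1}$, with the second output phase and the classes $(g,z,\xi+s_g)$. The estimates below are uniform in the seed, so they apply to both marginals.

#### Step 7: Time $t+1$ is regular

By (8), rules with $e_t(g)>p_{t+1}(l)$ can be absorbed into the error term of (14). The table in Step 6 identifies those that remain.

*Phase $l\in\mathbb Z_T\setminus\{t+1\}$.* Only one R2 rule, with input $(t,t)$, remains. By (6), it contributes $(1+O(\sqrt\epsilon))\,\epsilon^{p_{t+1}(l)}/(N|Z|)$, as required.

*Phase $\bot$.* The R3 rules with inputs $(t,t+2)$ and $(t+2,t)$ remain. Each contributes $\epsilon^2/(N|Z|)$ times a number within $O(\sqrt\epsilon)$ of $[\frac12,2]$. The two numbers sum to a value in $[\frac12,5]$, with room for the error term.

*Phase $t+1$.* Only the R1 rule with input $(t,t)$ remains. If $t\not\equiv0\pmod T$, put $r_{t+1}=\kappa_t[r_t]\ge\gamma$. By (6), each class $(g,z,\xi)$ has mass $r_{t+1}(z)/N$ up to relative error $3\sigma_t+O(\epsilon)$. So we may take
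$$\sigma_{t+1}=3\sigma_t+O(\epsilon).\tag{15}$$

If $t\equiv0\pmod T$, let $r_{t+1}$ be the law of the datum under $\alpha_t$. At these times $r_t\ge\gamma$, so $r_{t+1}\ge\gamma/2$. The kernel $\kappa_0$ copies the first datum, and by (6) it does so for all but an $O(\epsilon)$ fraction of the differences. All cells with phases $(t,t)$ have mass $\asymp N^{-2}$, so
$$\Phi_t(g,z,\xi'')=(1+O(\epsilon))\sum_\xi\phi(\xi)\psi(\xi''-\xi),$$
where $\phi(\xi)=\alpha_t(t,z,\xi)$ and $\psi(\xi)=\sum_{z'}\beta_t(t,z',\xi)$.

Write $\phi=\bar\phi\,(1+\phi')/N$ and $\psi=\bar\psi\,(1+\psi')/N$, where $\phi'$ and $\psi'$ have mean zero. Both are $O(\sigma_t)$. The linear terms vanish in the convolution, which therefore equals $\bar\phi\bar\psi\,(1+O(\sigma_t^2))/N$.

Phases other than $t$ have total mass $O(\epsilon^2)$. Hence $\bar\phi=r_{t+1}(z)+O(\epsilon^2)$ and $\bar\psi=1+O(\epsilon^2)$, and we may take
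$$\sigma_{t+1}=O(\sigma_t^2+\epsilon)=O(\epsilon).\tag{16}$$

The reset (16) occurs at $t=0$ and then every $T$ steps. With (15), this gives $\sigma_{t+1}=O(\epsilon)$ at every step, which is at most $\sqrt\epsilon$ for small $\epsilon$. The induction is complete.

#### Step 8: Conclusion

Let $h$ be the datum of $X_1$. Then $\|\mathbb E_{P_0}h-x\|\le\gamma|Z|+O(\epsilon)\le\delta$. Since $T$ is even, $\alpha_{nT}$ is the law of $X_1$ under $P_{nT}$. Step 7 gives
$$\mathbb E_{P_{nT}}h=\operatorname{mean}r_{nT+1},\qquad \mathbb E_{P_{(n+1)T}}h=\operatorname{mean}r_{(n+1)T}+O(\epsilon),$$
and $r_{(n+1)T}=\kappa_{T-1}[\cdots\kappa_1[r_{nT+1}]\cdots]$. Condition 1 of Definition 4 now follows from (5).

Finally, $K$ joins working rows only to reserved columns. For $t\ge0$, the column cell is therefore reserved with probability $1-O(\epsilon)$ under $P_{t+1}$. Under $P_{t+2}$ the same pair of variables has law $\Phi_{t+1}$, so that probability is $O(\epsilon^4)$. This proves condition 2 for every $P_0\in\mathcal U$. ∎

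### A.5 Proof of Theorem 11

Identify the alphabet of Theorem 9 with a cyclic group. Let $p$ be a strictly positive distribution of four variables $V_1,\dots,V_4$ on it. Given these variables, and independently for each $k$, draw shares $(V_{ik})_{i\in U_k}$ uniformly subject to $\sum_{i\in U_k}V_{ik}=V_k$. Let $X_i$ be the tuple of shares held by vertex $i$, which is constant if there are none. Call the resulting distribution $\Lambda p$.

The map $\Lambda$ is continuous. It preserves strict positivity, total variation distance, and expectations of functions of $V$.

For $I\subseteq\{1,2,3,4\}$, let $\rho_I$ be the density of $V_I$ with respect to the uniform law, with $\rho_\emptyset=1$. Möbius inversion defines functions $\lambda_J$ such that
$$\log\rho_I=\sum_{\emptyset\ne J\subseteq I}\lambda_J.$$

A proper subset of the shares of $V_k$ is uniform, and is independent of $V$ and of the shares of the other variables. So for any vertex set $U$, the density of $X_U$ with respect to the uniform law is $\rho_{\{k:\,U_k\subseteq U\}}$. Its logarithm is $\sum_{J:\,U_J\subseteq U}\lambda_J$. The log-density of $\pi_G(\Lambda p)$ is therefore
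$$\sum_i\sum_J\lambda_J\Big(\mathbf 1\big[U_J\subseteq\{i\}\cup\mathbf{PA}_i^G\big]-\mathbf 1\big[U_J\subseteq\mathbf{PA}_i^G\big]\Big)=\sum_Jc_G(U_J)\,\lambda_J.$$
By Definition 10, this equals
$$\log\rho_{\{1,2,3,4\}}-\lambda_{\{1,2\}}=\log\frac{\rho_{\{1,2,3,4\}}\,\rho_{\{1\}}\,\rho_{\{2\}}}{\rho_{\{1,2\}}}.$$

Comparing with (2) gives $\pi_G(\Lambda p)=\Lambda\pi_{G_\circ}(p)$. In the same way, $\pi_H(\Lambda p)=\Lambda\pi_{H_\circ}(p)$. Applying $\Lambda$ to the family of Theorem 9 proves the claim. ∎

### A.6 Proof of Corollary 14

For the first part, take $m=1$, $\delta=0.1$, and a continuous $f$ with $f(0.2)=f(0.8)=0$ and $f(0.4)=f(0.6)=1$. Let $J_0=[0.2,0.4]$ and $J_1=[0.6,0.8]$. Let $\psi_n(x)$ be the value of $\mathbb E_{P_{nT}}h$ along the orbit of $P^x$. It is continuous in $x$.

The range of $\psi_0$ contains $[0.1,0.9]$, so $\psi_0$ maps some closed interval $I_0$ onto $J_{s_0}$. If $\psi_n(I_n)=J_{s_n}$, then condition 1 and the intermediate value theorem give $\psi_{n+1}(I_n)\supseteq[0.1,0.9]$. Hence $\psi_{n+1}$ maps some closed interval $I_{n+1}\subseteq I_n$ onto $J_{s_{n+1}}$. Any $x\in\bigcap_nI_n$ has the required orbit.

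For the second part, $c_G(U)$ depends only on the subgraph induced on $U$. So $G$ and $H$ cross, with singleton sets $U_k$, whenever they induce $G_\circ$ and $H_\circ$ on some four vertices. On $\lfloor d/4\rfloor$ disjoint quadruples, these events are independent and each has a fixed positive probability. ∎
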